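\documentclass[10pt,journal,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}

\newcommand{\Vo}{V_{\mathrm{o}}}
\newcommand{\Vf}{V_{\mathrm{f}}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm{f}}}
\newcommand{\kf}{k_{\mathrm{f}}}
\newcommand{\fw}{f_{\mathrm{w}}}
\newcommand{\hw}{h_{\mathrm{w}}}
\newcommand{\gso}{\gamma_{\mathrm{s,o}}}
\newcommand{\gsw}{\gamma_{\mathrm{s,w}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}

\title{A short proof of the closed-loop guarantees of homothetic tube
output-feedback MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of K\"ohler,
M\"uller and Allg\"ower on nonlinear output-feedback model predictive control
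(MPC) with online estimation bounds. The hypotheses are theirs: bounded
additive disturbances; a robustly stable observer whose Lyapunov function also
certifies detectability; an incremental control Lyapunov function; terminal
ingredients; and a feasible start with a valid error bound. They imply
recursive feasibility and constraint satisfaction. If the constraints are
compact, the costs are continuous and non-decreasing in the tube size, and
minimizers are applied, they also imply an average performance bound. Our
proof constructs no candidate input sequence and compares no predicted
trajectories. It uses one inequality of the form $\sup\inf\leq\inf\sup$, which
exchanges the shrinking of a tube with the choice of an input.
\end{abstract}

\section{Introduction}
A controller that enforces state constraints from noisy outputs has to leave a
margin for the estimation error. This margin can be reduced whenever the
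measurements show that the error is smaller than predicted. K\"ohler, M\"uller
and Allg\"ower~\cite{KMA} designed a nonlinear model predictive control (MPC)
scheme on this principle. Their main result~\cite[Thm.~4]{KMA} establishes
recursive feasibility, constraint satisfaction and an average performance
bound. The analysis has to account for the fact that each optimization starts
from a tube that may be smaller than the one predicted a step earlier. In this
paper, we show that a single one-step inequality takes care of this.

\subsubsection*{Related work}
Tube-based output-feedback MPC for linear systems is developed
in~\cite{Mayne06}, and tubes with a variable scaling in~\cite{Rakovic12}. The
proof for the nonlinear scheme in~\cite{KMA} begins with multi-step estimation
bounds, which are then specialized to a one-step
update~\cite[Prop.~1, Thm.~1, Cor.~1]{KMA}. It continues by shifting the
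optimal input sequence, appending the terminal controller, and comparing the
old and new tubes along the horizon. The intermediate constraints, the last
stage, the terminal constraint and the cost are checked in turn.

The safety filter in~\cite{Brunke22} builds on this scheme and refers
to~\cite{KMA} for the proofs of the error bounds. The recent small-gain
analysis in~\cite{Schiller26} gives local guarantees for different schemes,
which use no constraint tightening. We are not aware of an earlier
simplification of the proof of~\cite[Thm.~4]{KMA}.

In nominal MPC, dynamic programming is a classical alternative to the shifted
sequence: the terminal condition compares the horizons $0$ and $1$, and the
Bellman operator carries this comparison to all
horizons~\cite{ChenShaw82,Mayne00,Gruene19}. Average performance then follows
from a telescoping sum~\cite{Angeli12,Bayer14}. We use both ideas.
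Monotonicity of the tube propagation is a known tool as
well~\cite{KMA,Koehler21}. The closest work to our viewpoint
is~\cite{Villanueva20}, where tubes are treated as states and the optimal cost
is shown to be monotone under set inclusion. There, a predicted tube may be
enlarged at will. In~\cite{KMA}, the tube sizes obey equality constraints and
the terminal set is not assumed to be closed under shrinking, so that argument
does not carry over.

\subsubsection*{Contribution}
We prove~\cite[Thm.~4]{KMA} under its original hypotheses
(Theorem~\ref{thm:main}). Let $\cB$ be the Bellman operator of the tube
dynamics, and let $\cS$ take the worst case over all smaller tubes with the
same centre. For a stage cost that is non-decreasing in the tube size, we
observe that
\[
\cS\cB\leq\cB\cS .
\]
In words, it cannot hurt to choose the input after seeing how far the tube has
shrunk. This inequality moves the shrinking to the end of the horizon, where
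the terminal assumption absorbs it (Section~\ref{sec:mpc}). It replaces the
candidate solution and all the checks listed above. Recursive feasibility is
the special case of zero cost.

The remaining ingredient is a pair of one-step error bounds
(Section~\ref{sec:est}). These are due to~\cite{KMA}; we derive them directly,
without the multi-step theory. No result from the literature is used in the
proofs.

\subsubsection*{Notation}
We write $\mathbb{I}_{\geq a}$ and $\mathbb{I}_{[a,b]}$ for the integers in
$[a,\infty)$ and $[a,b]$. The class $\mathcal{K}$ consists of the continuous,
strictly increasing maps $\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$ that vanish
at zero, and $\mathcal{K}_\infty$ of its unbounded members. Inequalities
between functions are pointwise, and $\inf\emptyset=+\infty$.

\section{Preliminaries}
We first collect the hypotheses of~\cite[Thm.~4]{KMA} on the plant and the
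observer.

\subsection{Problem setup}
The plant is
\begin{equation}
x_{t+1}=\fw(x_t,u_t,w_t),\qquad y_t=\hw(x_t,u_t,w_t),
\end{equation}
where $x_t\in\mathbb{X}=\mathbb{R}^n$, $u_t\in\mathbb{U}\subseteq\mathbb{R}^m$,
$w_t\in\mathbb{R}^q$, $y_t\in\mathbb{R}^p$, and $\fw,\hw$ are continuous. The
pair $(x_t,u_t)$ has to remain in a given set
$\mathbb{Z}\subseteq\mathbb{X}\times\mathbb{U}$.

\begin{assumption}\label{ass:w}
(Disturbances~\cite[Ass.~1, 4]{KMA})
We have $\fw(x,u,w)=f(x,u)+Ew$ with $E\in\mathbb{R}^{n\times q}$ of rank $n$.
The disturbances acting on the plant obey $\|w_t\|\leq\bar w$,
$t\in\mathbb{I}_{\geq0}$.
\end{assumption}
We set $E^\dagger:=E^\top(EE^\top)^{-1}$, so that $EE^\dagger$ is the identity.

\subsection{Observer and detectability}
The state estimate is generated with an output injection $\hat L$:
\begin{equation}\label{eq:obs}
\hat x_{t+1}=f(\hat x_t,u_t)+\hat L(\hat x_t,u_t,y_t).
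\end{equation}

\begin{assumption}\label{ass:obs}
(Observer Lyapunov function~\cite[Ass.~3, 5, Def.~2]{KMA})
There are $\Vo:\mathbb{X}\times\mathbb{X}\to\mathbb{R}_{\geq0}$,
$\eta,\tilde\eta\in[0,1)$, $\alpha_5,\alpha_6\in\mathcal{K}_\infty$ and
$\sigma_1,\sigma_2,\sigma_4,\gamma_{\mathrm{L},1},\gamma_{\mathrm{L},2}
\in\mathcal{K}$ with
\begin{subequations}
\begin{align}
&\alpha_5(\|x-\hat x\|)\leq\Vo(\hat x,x)\leq\alpha_6(\|x-\hat x\|),
\label{eq:o1}\\
&\Vo\big(f(\hat x,u)+\hat L(\hat x,u,y),\fw(x,u,w)\big)\nonumber\\
&\quad\leq\tilde\eta\Vo(\hat x,x)+\sigma_4(\|w\|),\label{eq:o2}\\
&\|\hat L(\hat x,u,y)\|\leq\gamma_{\mathrm{L},1}(\Vo(\hat x,x))
+\gamma_{\mathrm{L},2}(\|w\|),\label{eq:o3}\\
&\Vo\big(\fw(\hat x,u,\hat w),\fw(x,u,w)\big)\nonumber\\
&\quad\leq\eta\Vo(\hat x,x)+\sigma_1(\|\hat w-w\|)+\sigma_2(\|\hat y-y\|)
\label{eq:o4}
\end{align}
\end{subequations}
for all $x,\hat x\in\mathbb{X}$, $u\in\mathbb{U}$ and
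$w,\hat w\in\mathbb{R}^q$, where $y=\hw(x,u,w)$ and
$\hat y=\hw(\hat x,u,\hat w)$.
\end{assumption}
Here, \eqref{eq:o2} expresses robust stability of the observer
and~\eqref{eq:o4} detectability of the plant.

\subsection{Incremental stabilizability}
\begin{assumption}\label{ass:clf}
(Incremental control Lyapunov function~\cite[Def.~4]{KMA})
There are $V_\delta:\mathbb{X}\times\mathbb{X}\to\mathbb{R}_{\geq0}$,
$\kappa:\mathbb{X}\times\mathbb{X}\times\mathbb{U}\to\mathbb{U}$,
$\rho\in[0,1)$, $\alpha_3,\alpha_4\in\mathcal{K}_\infty$ and
$\sigma_3,\gamma_\kappa\in\mathcal{K}$ with
\begin{subequations}
\begin{align}
&\alpha_3(\|\bar x-\hat x\|)\leq V_\delta(\bar x,\hat x)
\leq\alpha_4(\|\bar x-\hat x\|),\label{eq:c1}\\
&V_\delta\big(\fw(\bar x,\bar u,w),
\fw(\hat x,\kappa(\hat x,\bar x,\bar u),\hat w)\big)\nonumber\\
&\quad\leq\rho V_\delta(\bar x,\hat x)+\sigma_3(\|w-\hat w\|),\label{eq:c2}\\
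&\|\kappa(\hat x,\bar x,\bar u)-\bar u\|\leq\gamma_\kappa(\|\bar x-\hat x\|)
\label{eq:c3}
\end{align}
\end{subequations}
for all $\bar x,\hat x\in\mathbb{X}$, $\bar u\in\mathbb{U}$ and
$w,\hat w\in\mathbb{R}^q$.
\end{assumption}

\section{State estimation bounds}\label{sec:est}
Put $\hat w_t:=E^\dagger\hat L(\hat x_t,u_t,y_t)$ and
$\hat y_t:=\hw(\hat x_t,u_t,\hat w_t)$. Starting from $\bar e_0\geq0$, the
online error bound of~\cite[Eq.~(14)]{KMA} is
\begin{align}
\bar e_{t+1}:=\min\{&\tilde\eta\bar e_t+\sigma_4(\bar w),\label{eq:e}\\
&\eta\bar e_t+\sigma_1(\bar w+\|\hat w_t\|)+\sigma_2(\|\hat y_t-y_t\|)\}.
\nonumber
\end{align}
As in~\cite{KMA}, we use the $\mathcal{K}$-functions
\begin{align*}
\gso(r)&:=\sigma_3(2\|E^\dagger\|\gamma_{\mathrm{L},1}(r)),\\
\gsw(r)&:=\sigma_3(2\|E^\dagger\|\gamma_{\mathrm{L},2}(r)).
\end{align*}

\begin{proposition}\label{prop:est}
Let Assumptions~\ref{ass:w}--\ref{ass:clf} hold. If
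$\Vo(\hat x_t,x_t)\leq\bar e_t$ and $u_t=\kappa(\hat x_t,\bar x,\bar u)$ for
some $(\bar x,\bar u)\in\mathbb{X}\times\mathbb{U}$, then
\begin{subequations}\label{eq:est}
\begin{align}
&\Vo(\hat x_{t+1},x_{t+1})\leq\bar e_{t+1}
\leq\tilde\eta\bar e_t+\sigma_4(\bar w),\label{eq:est1}\\
&V_\delta(f(\bar x,\bar u),\hat x_{t+1})\nonumber\\
&\quad\leq\rho V_\delta(\bar x,\hat x_t)+\gso(\bar e_t)+\gsw(\bar w).
\label{eq:est2}
\end{align}
\end{subequations}
\end{proposition}
\begin{proof}
By the choice of $\hat w_t$, we have $\hat x_{t+1}=\fw(\hat x_t,u_t,\hat w_t)$.
Hence \eqref{eq:o2} and~\eqref{eq:o4} bound $\Vo(\hat x_{t+1},x_{t+1})$ by the
first and the second entry of the minimum in~\eqref{eq:e}, respectively. This
gives~\eqref{eq:est1}. By~\eqref{eq:c2} with $w=0$, the left side
of~\eqref{eq:est2} is at most
$\rho V_\delta(\bar x,\hat x_t)+\sigma_3(\|\hat w_t\|)$. By~\eqref{eq:o3},
\[
\|\hat w_t\|\leq2\|E^\dagger\|
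\max\{\gamma_{\mathrm{L},1}(\bar e_t),\gamma_{\mathrm{L},2}(\bar w)\},
\]
so $\sigma_3(\|\hat w_t\|)\leq\gso(\bar e_t)+\gsw(\bar w)$.
\end{proof}
The formulas for $\gso,\gsw$ are not needed again. Any other
$\mathcal{K}$-functions for which~\eqref{eq:est2} holds may take their place.

\section{Robust output-feedback MPC}\label{sec:mpc}
We write the controller of~\cite{KMA} with tubes as states
(Sec.~\ref{sec:tubes}--\ref{sec:scheme}), prove the exchange inequality
(Sec.~\ref{sec:exchange}), and deduce the theorem (Sec.~\ref{sec:loop}).

\subsection{Tube dynamics}\label{sec:tubes}
A \emph{tube} is a triple
$z=(\bar x,\bar e,\bar s)\in\mathbb{T}:=\mathbb{X}\times\mathbb{R}_{\geq0}^2$
with centre $\bar x$ and sizes $\bar e,\bar s$. It represents the set
\[
\Omega(z):=\{(\hat x,x)\mid V_\delta(\bar x,\hat x)\leq\bar s,\
\Vo(\hat x,x)\leq\bar e\}.
\]
Let $\mathbb{U}(z)$ be the set of all $\bar u\in\mathbb{U}$ such that
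$(x,\kappa(\hat x,\bar x,\bar u))\in\mathbb{Z}$ for every
$(\hat x,x)\in\Omega(z)$. Tubes are predicted by
\[
F(z,\bar u):=\begin{pmatrix}
f(\bar x,\bar u)\\
\tilde\eta\bar e+\sigma_4(\bar w)\\
\rho\bar s+\gso(\bar e)+\gsw(\bar w)
\end{pmatrix}.
\]
We write $z'\preceq z$ if $\bar x'=\bar x$, $\bar e'\leq\bar e$ and
$\bar s'\leq\bar s$. Directly from these definitions, $z'\preceq z$ implies
\begin{equation}\label{eq:mono}
\mathbb{U}(z)\subseteq\mathbb{U}(z'),\qquad
F(z',\bar u)\preceq F(z,\bar u)\quad\forall\bar u\in\mathbb{U}.
\end{equation}

\subsection{Homothetic tube-based MPC}\label{sec:scheme}
Fix a horizon $N\in\mathbb{I}_{\geq1}$, a terminal set
$\Xf\subseteq\mathbb{T}$, and continuous real-valued costs
$\ell(z,\bar u)=\ell(\bar x,\bar u,\bar e,\bar s)$ on
$\mathbb{T}\times\mathbb{U}$ and $\Vf$ on $\mathbb{T}$. The problem solved at
time $t$ is
\begin{subequations}\label{eq:mpc}
\begin{align}
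V_t^*:=&\inf_{\bar x_{0|t},\bar u_{\cdot|t}}\
\sum_{k=0}^{N-1}\ell(z_{k|t},\bar u_{k|t})+\Vf(z_{N|t})\\
\text{s.t. }&z_{0|t}=(\bar x_{0|t},\bar e_t,V_\delta(\bar x_{0|t},\hat x_t)),
\label{eq:init}\\
&z_{k+1|t}=F(z_{k|t},\bar u_{k|t}),\quad k\in\mathbb{I}_{[0,N-1]},
\label{eq:dyn}\\
&\bar u_{k|t}\in\mathbb{U}(z_{k|t}),\quad k\in\mathbb{I}_{[0,N-1]},
\label{eq:con}\\
&z_{N|t}\in\Xf.\label{eq:end}
\end{align}
\end{subequations}
The closed loop selects a feasible point of~\eqref{eq:mpc}, applies
\begin{equation}\label{eq:law}
u_t=\kappa(\hat x_t,\bar x_{0|t},\bar u_{0|t}),
\end{equation}
and updates the estimates by~\eqref{eq:obs} and~\eqref{eq:e}. If the selected
point is always a minimizer, this is~\cite[Alg.~1]{KMA}.

The benchmark for the performance is
$\ell_{\max}:=\ell(0,0,\bar e_{\max},\bar s_{\max})$, with the stationary sizes
\[
\bar e_{\max}:=\frac{\sigma_4(\bar w)}{1-\tilde\eta},\qquad
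\bar s_{\max}:=\frac{\gso(\bar e_{\max})+\gsw(\bar w)}{1-\rho}.
\]

\begin{assumption}\label{ass:term}
(Terminal ingredients~\cite[Ass.~7]{KMA})
There is a map $\kf:\mathbb{X}\to\mathbb{U}$ such that, for every $z\in\Xf$
with centre $\bar x$ and every tube $z^+\preceq F(z,\kf(\bar x))$,
\begin{subequations}
\begin{align}
&\kf(\bar x)\in\mathbb{U}(z),\qquad z^+\in\Xf,\\
&\ell(z,\kf(\bar x))+\Vf(z^+)\leq\Vf(z)+\ell_{\max}.
\end{align}
\end{subequations}
\end{assumption}
In restating the problem and this assumption, we have corrected evident
misprints of~\cite{KMA} (missing bars and two transposed arguments of $\Vf$).
The condition $N\geq1$ is implicit there, since~\eqref{eq:law} needs a first
input.

\subsection{An exchange inequality}\label{sec:exchange}
For $\Phi:\mathbb{T}\to[-\infty,\infty]$, define
\begin{align*}
(\cB\Phi)(z)&:=\inf_{\bar u\in\mathbb{U}(z)}
\big[\ell(z,\bar u)+\Phi(F(z,\bar u))\big],\\
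(\cS\Phi)(z)&:=\sup_{z'\preceq z}\Phi(z').
\end{align*}
All sums are well defined because $\ell$ is finite. The operator $\cB$
preserves inequalities and commutes with the addition of real constants.

Let $\Phi_0$ equal $\Vf$ on $\Xf$ and $+\infty$ elsewhere, and put
$\Phi_k:=\cB^k\Phi_0$. Writing out the nested infima shows that $\Phi_k(z)$ is
the infimal cost from the initial tube $z$ subject
to~\eqref{eq:dyn}--\eqref{eq:end} with horizon $k$. In particular,
$\Phi_k(z)<\infty$ exactly if these constraints can be met.

\begin{proposition}\label{prop:exchange}
Let Assumption~\ref{ass:term} hold and let $\ell$ be non-decreasing in
$\bar e,\bar s$. Then
\begin{equation}\label{eq:key}
\Phi_N(z')\leq\Phi_{N-1}(z)+\ell_{\max}\quad\text{whenever }z'\preceq z.
\end{equation}
\end{proposition}
\begin{proof}
For any $\Phi$, $z'\preceq z$ and $\bar u\in\mathbb{U}(z)$,
property~\eqref{eq:mono} gives
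\begin{align*}
(\cB\Phi)(z')&\leq\ell(z',\bar u)+\Phi(F(z',\bar u))\\
&\leq\ell(z,\bar u)+(\cS\Phi)(F(z,\bar u)).
\end{align*}
Taking the supremum over $z'$ and the infimum over $\bar u$ yields
$\cS\cB\Phi\leq\cB\cS\Phi$. Moreover, $\cB\cS\Phi_0\leq\Phi_0+\ell_{\max}$: on
$\Xf$ this is Assumption~\ref{ass:term} with the input $\kf(\bar x)$, and
elsewhere the right side is infinite. Using the first inequality $N$ times and
the second once,
\[
\cS\cB^N\Phi_0\leq\cB^N\cS\Phi_0\leq\cB^{N-1}\Phi_0+\ell_{\max}.\qedhere
\]
\end{proof}

\subsection{Closed-loop guarantees}\label{sec:loop}
\begin{theorem}\label{thm:main}
(\cite[Thm.~4]{KMA})
Let Assumptions~\ref{ass:w}--\ref{ass:term} hold, let
$\Vo(\hat x_0,x_0)\leq\bar e_0$, and let~\eqref{eq:mpc} be feasible at $t=0$.
\begin{enumerate}
\item[(a)] Whichever feasible points are selected, \eqref{eq:mpc} remains
feasible and $(x_t,u_t)\in\mathbb{Z}$ for all $t\in\mathbb{I}_{\geq0}$.
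\item[(b)] If, in addition, $\mathbb{Z}$ is compact, $\ell$ and $\Vf$ are
non-decreasing in $\bar e,\bar s$, and the selected points are minimizers, then
\begin{equation}\label{eq:perf}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell(z_{0|t},\bar u_{0|t})
\leq\ell_{\max}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Part I: }
Assume for now that $\ell$ is non-decreasing in $\bar e,\bar s$. Suppose that
$\Vo(\hat x_t,x_t)\leq\bar e_t$ and that a feasible point with cost $J_t$ is
selected at time $t$. The tube
\[
z':=(\bar x_{1|t},\bar e_{t+1},V_\delta(\bar x_{1|t},\hat x_{t+1}))
\]
satisfies~\eqref{eq:init} at time $t+1$, and $z'\preceq z_{1|t}$
by~\eqref{eq:est}. Thus~\eqref{eq:key} gives
\begin{align}
V^*_{t+1}\leq\Phi_N(z')&\leq\Phi_{N-1}(z_{1|t})+\ell_{\max}\nonumber\\
&\leq J_t-\ell(z_{0|t},\bar u_{0|t})+\ell_{\max}.\label{eq:step}
\end{align}
\textbf{Part II: }
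The constraints of~\eqref{eq:mpc} do not involve the costs, and
Assumption~\ref{ass:term} stays true if $\ell$, $\Vf$ and hence $\ell_{\max}$
are replaced by zero. For these costs, Part~I applies to any feasible point
and gives $V^*_{t+1}\leq0$, so~\eqref{eq:mpc} is feasible at time $t+1$.
Together with~\eqref{eq:est1}, induction shows that feasibility and
$\Vo(\hat x_t,x_t)\leq\bar e_t$ hold at all times. Hence
$(\hat x_t,x_t)\in\Omega(z_{0|t})$, and \eqref{eq:con} and~\eqref{eq:law} give
$(x_t,u_t)\in\mathbb{Z}$. This proves~(a).\\
\textbf{Part III: }
We return to the given costs. By \eqref{eq:o1}, \eqref{eq:c1}
and~\eqref{eq:c3}, every tube $z$ with centre $\bar x$ satisfies
$(\bar x,\bar x)\in\Omega(z)$, and $\kappa(\bar x,\bar x,\bar u)=\bar u$.
So~\eqref{eq:con} forces $(\bar x_{k|t},\bar u_{k|t})\in\mathbb{Z}$ for $k<N$.
By monotonicity of the costs, every $V_t^*$ is at least
\[
c:=N\min_{(x,u)\in\mathbb{Z}}\ell(x,u,0,0)
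+\min_{(x,u)\in\mathbb{Z}}\Vf(f(x,u),0,0),
\]
which is finite by continuity and compactness. Summing~\eqref{eq:step} with
$J_t=V_t^*$ yields
\begin{equation}\label{eq:sum}
\sum_{t=0}^{T-1}\ell(z_{0|t},\bar u_{0|t})\leq T\ell_{\max}+V_0^*-c,
\end{equation}
and~\eqref{eq:perf} follows on dividing by $T$.
\end{proof}

\begin{remark}
(Existence of minimizers)
Like~\cite{KMA}, statement~(b) presupposes that minimizers exist. This can be
avoided. Since $V_t^*\geq c$, for any $\varepsilon_t>0$ there is a feasible
point with $J_t\leq V_t^*+\varepsilon_t$. Selecting such points adds
$\sum_{t<T}\varepsilon_t$ to the right side of~\eqref{eq:sum},
so~\eqref{eq:perf} persists if $\varepsilon_t\to0$.
\end{remark}

\begin{remark}
(Role of the hypotheses)
Compactness of $\mathbb{Z}$, continuity, and monotonicity of $\Vf$ enter only
through the constant $c$. They can all be dropped if $\ell$ and $\Vf$ are
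bounded below.
\end{remark}

\section{Conclusion}
We have reproved the main theorem of~\cite{KMA} under its original hypotheses.
The estimator enters through one fact: the updated tube around the predicted
centre is valid and no larger than predicted. The optimization enters through
another: $\cS\cB\leq\cB\cS$, which passes this shrinking on to the terminal
ingredients. Together they give the single inequality~\eqref{eq:step}, from
which both recursive feasibility and the performance bound follow.

\end{document}
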